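# Hierarchical Learning at the Cost of Width: Fine-Tuning Deep Polynomial Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained network is valuable because tasks close to it should be learnable from few examples. For nonlinear tasks, the known efficient methods need a number of samples whose exponent grows with the degree of the representation or of the task. We show that this growth can be avoided. Take any network of constant depth with polynomial activations and $D$ neurons, and change all of its layers by arbitrary matrices of bounded norm. We learn the resulting function to any fixed accuracy in polynomial time from $O(D\log D)$ noisy samples. The exponent of the running time does not depend on depth or degree, and the sample size is optimal up to the logarithm. The input distribution is unknown; it only needs a Gaussian component and a Poincaré inequality. The algorithm trains a quadratic model to detect large labels. Our main technical result is that the derivatives of any such detector generate a small space of features that expresses the target.

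## 1 Introduction

Much of the practical value of depth comes from reuse. The lower layers of one network are kept, or adjusted, and a new task is learned on top of them. A theory of hierarchical learning should say how many examples this takes when computation is limited.

Chen, Bai, Lee, Zhao, Wang, Xiong and Socher [1] studied this question for a frozen random layer followed by a quadratic Taylor model [2]. They learn low-rank polynomials of degree $p$ in $d$ variables from $\widetilde O(d^{\lceil p/2\rceil})$ samples, whereas a linearized model needs about $d^p$. They left two questions open: what deeper representations can offer, and what changes when the representation is also fine-tuned.

We address both for polynomial activations $\sigma$. The learner knows a network with weights $V_0,\dots,V_{L-1}$ and sees noisy values of

$$
f_\Delta(x)=\Delta_L\,\sigma\Big((V_{L-1}+\Delta_{L-1})\,\sigma\big(\cdots\sigma((V_0+\Delta_0)x)\big)\Big), \tag{1}
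$$

where the $\Delta_l$ are unknown matrices of bounded norm. Such updates can rewire a constant number of neurons completely, so (1) can be far from its linearization. Its degree is exponential in $L$. Its hidden units may be strongly dependent, and may lie on a low-dimensional variety.

Our starting point is the quadratic model of [1], which we give a different job. We train it to recognize inputs whose labels are unusually large. A quadratic model can do this even when it cannot approximate the target. We then show that a successful detector must contain the features of the target.

Our results are as follows.

- A quadratic model on a representation of width $D$ learns to detect large labels from $O(D\log D)$ samples, at every second-order stationary point (Section 3).
- If a polynomial $S$ detects the large values of a polynomial $f$, then $f$ is close to a space built from the derivatives of $S$. The dimension of this space depends on neither $d$ nor $D$ (Section 4.1).
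- Consequently, $O(D\log D)$ samples suffice for bounded polynomial heads on any frozen polynomial representation. The same bound holds when every layer is fine-tuned, which is our main theorem (Section 4.2).
- Every algorithm needs $\Omega(D)$ samples. Kernel methods and ungated quadratic heads need arbitrarily high powers of $D$ (Section 5).

The constants in our upper bounds are exponential in a power of the norm bound and of the inverse accuracy. The learner is improper, and is not gradient descent on (1). Unlike [1], we assume that the labels follow the target up to bounded and sub-Gaussian noise.

**Organization.** Section 2 states the setting, and Sections 6 and 7 discuss earlier work and open problems. The appendices prove the upper bounds.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For a function of the input, $\|F\|=(\mathbb E|F(x)|^2)^{1/2}$, and $\|F\|_4$ is the $L_4$ norm. Unless stated otherwise, $c,C>0$ depend only on the degree bound $p$ and the constant $\kappa$ below. They may change from line to line.

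## 2 Preliminaries

**Problem setup.** We receive i.i.d. pairs $(x,y)\in\mathbb R^d\times\mathbb R$. The risk of a predictor is $\mathcal R(F)=\mathbb E(F(x)-y)^2$. Fix a scale $B\ge2$. Two assumptions are in force throughout.

**Assumption 1 (Inputs).** We have $x=x_0+z$, where $z\sim N(0,I_d)$ is independent of $x_0$. The law of $x$ satisfies the Poincaré inequality $\operatorname{Var}F\le\kappa\|\nabla F\|^2$.

For example, $x_0$ may be zero, strongly log-concave, or any Lipschitz image of a Gaussian vector. The learner does not know its law.

**Assumption 2 (Labels).** We have $y=f(x)+\xi+\xi'$, where $f$ is a polynomial of degree at most $p$. The noise $\xi$ is symmetric and independent of $x$, with $\mathbb P(|\xi|\ge t)\le2e^{-t^2/B^2}$. The term $\xi'$ satisfies $|\xi'|\le B$ and may depend on everything else.

Our goal is $\mathcal R(\hat f)\le\mathcal R(f)+\epsilon$. When $\xi'=0$, this means $\|\hat f-f\|^2\le\epsilon$.

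**Model and norm.** A *tunable network* is a list of known real polynomial maps

$$h_l(x;u_1,\dots,u_l),\qquad l=0,\dots,L,$$

each of total degree at most $k$. Here $h_l$ is the output of layer $l$ when the vectors $u_1,\dots,u_l$ are injected into layers $1,\dots,l$. The total width is $D=\sum_l\dim h_l$. Given real matrices $\Delta_0,\dots,\Delta_L$, the last of which has one row, define

$$
u_{l+1}=\Delta_l\,h_l(x;u_1,\dots,u_l),\qquad f_\Delta(x)=u_{L+1}. \tag{2}
$$

This allows residual connections and multiplicative gates. We measure an update by

$$
\|\Delta\|_h^2=\sum_{l=0}^L\mathbb E_{x,\zeta}\,|\Delta_l\,h_l(x;\zeta)|^2, \tag{3}
$$

where the injections $\zeta$ have independent standard complex Gaussian coordinates. For a layer that receives no injection, this is the Frobenius norm after the whitening used in [1].

**Connection to standard networks.** Take $h_0=x$ and $h_{l+1}=\sigma(V_lh_l+b_l+u_{l+1})$. Then (2) is (1) with biases. For well-scaled networks, the ordinary Frobenius norm controls (3).

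**Proposition 1.** Suppose $\|V_l\|_{\rm op}\le A$ for all $l$. Suppose each neuron applies a polynomial of degree at most $k$ with coefficients bounded by $A$, and that its pre-activation at $u=0$ has $L_2$ norm at most $A$. Then

$$
\|\Delta\|_h^2\le C(A,k,L,\kappa)\sum_l|\Delta_l|^2+\sum_l|\Delta_l\,\mathbb Eh_l(x;0)|^2 .
$$

The last sum vanishes when the layers are centered. The weights need not be random or incoherent.

## 3 Quadratic model as a detector of large labels

Let $h:\mathbb R^d\to\mathbb R^D$ be a frozen polynomial map of degree at most $p/2$. We use the quadratic model with all gates and output signs equal to one:

$$S_W(x)=\sum_{r=1}^m(w_r^\top h(x))^2=|Wh(x)|^2,\qquad m>D.$$

Given a threshold $\tau$, set $\ell(s,y)=\mathbf 1\{|y|\ge\tau\}(1-s)_+^3$ and minimize

$$
\widehat{\mathcal L}(W)=\frac1n\sum_{i=1}^n\ell(S_W(x_i),y_i)+\frac\lambda n\sum_{i=1}^nS_W(x_i). \tag{4}
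$$

The penalty is weight decay on empirically whitened features. Below, $\rho=\rho(p,\kappa)$ is the small constant defined in Lemma 1.

**Definition 1.** The representation $h$ *$(B,\gamma)$-dominates* $f$ if some matrix $W_\star$ satisfies

$$\mathbb E|W_\star h|^2\le\rho/1000,\qquad \mathbb P\big(|f|>B,\ |W_\star h|<1\big)\le\gamma .$$

For example, let $f=g(Uh(x))$ with $\mathbb E|Uh|^2\le1$, where $g$ is a polynomial of degree at most $p$ that is bounded by one on the unit ball. Interpolation along lines bounds $g$ on every ball of constant radius. So $h$ $(C,0)$-dominates $f$, however many rows $U$ has.

**Theorem 1 (Optimization and generalization of the detector).**

1. *(Optimization)* Every second-order stationary point of (4) is a global minimizer.
2. *(Generalization)* Let $0<\delta\le c$ and $\gamma=\exp(-12\log^2(1/\delta))$. Suppose $h$ $(B,\gamma)$-dominates $f$ and $n\ge\gamma^{-3}D\log(2D)$. There is an integer $0\le\nu\le4\log(1/\delta)$ for which the choices $\tau=(\nu+3)B$ and $\lambda=\delta^{3\nu+2}$ have the following property. With probability at least $0.98$, every $W$ whose objective is within $\gamma$ of the minimum satisfies
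$$\mathbb ES_W\le\rho,\qquad \mathbb P\big(|f|\ge4B,\ S_W\le\tfrac12\big)\le\delta .$$

Thus the detector is small on average and almost never misses a large value of $f$. It need not be close to $|W_\star h|^2$.

## 4 Learning with deep representations

### 4.1 Features from a detector

The neurons of a detector may fail to express the target. For Gaussian inputs, the single feature $x_1^2+x_2^2$ dominates $x_1x_2$ but does not determine it. We therefore build new features by differentiating the detector.

Let $S$ have degree at most $p$, and draw $p+1$ independent batches of $N$ unlabeled inputs. Each point $\tilde x$ of the first batch gives the *Taylor forms*

$$x\mapsto\langle\nabla^jS(\tilde x),x^{\otimes j}\rangle,\qquad 1\le j\le p.$$

Let $\widehat{\mathbb E}_0,\dots,\widehat{\mathbb E}_{p-1}$ denote averages over the other batches. We center a homogeneous polynomial $G$ of degree $j\le p$ by setting $G_j=G$ and

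$$
G_i(x)=G_{i+1}(x)-\tfrac1{i!}\big\langle\widehat{\mathbb E}_i\nabla^iG_{i+1},\,x^{\otimes i}\big\rangle\quad(i=j-1,\dots,0),\qquad \mathcal CG=G_0 . \tag{5}
$$

Let $\mathcal F(S)$ be the span of $1$ and all $\mathcal CG$, where $G$ is a product of Taylor forms of total degree at most $p$. Its dimension is at most $(pN+1)^p$.

**Theorem 2 (Detectors contain the features).** There is $C_0=C_0(p,\kappa)$ with the following property. Let $\epsilon\in(0,\frac12]$ and $N\ge\epsilon^{-C_0}$. Let $f$ and $S\ge0$ be any polynomials of degree at most $p$ such that

$$\mathbb ES\le\rho,\qquad \mathbb P\big(|f|\ge1,\ S\le\tfrac12\big)\le\exp(-\epsilon^{-C_0}).$$

Then, with probability at least $0.98$, some $F\in\mathcal F(S)$ has $\|F-f\|\le\epsilon$.

**Algorithm 1 (Detect, differentiate, regress).** *Input:* a representation $h$ and parameters $n,N,\delta$.

1. For each integer $0\le\nu\le4\log(1/\delta)$, minimize (4) as in Theorem 1 to obtain $S_\nu$.
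2. Form $\mathcal F=\sum_\nu\mathcal F(S_\nu)$ from fresh unlabeled inputs.
3. Return the least-squares fit $\hat f\in\mathcal F$ on $n$ fresh labeled examples.

### 4.2 Learning frozen and fine-tuned networks

**Theorem 3 (Frozen representations).** There is $C=C(p,\kappa)$ with the following property. Let $\epsilon\in(0,1)$ and $K=\exp((B/\epsilon)^C)$. Suppose $h:\mathbb R^d\to\mathbb R^D$ has degree at most $p/2$ and $(B,1/K)$-dominates $f$. With suitable parameters, Algorithm 1 uses at most $KD\log(2D)$ samples and achieves

$$\mathcal R(\hat f)\le\mathcal R(f)+\epsilon$$

with probability at least $0.95$. It uses $(KDd)^{O(1)}$ arithmetic operations and evaluations of $h$, with an absolute exponent.

To handle fine-tuning, draw complex Gaussian injections $\zeta_1,\dots,\zeta_J$ once. Run Algorithm 1 on the frozen representation

$$
\tilde h(x)=\big(\operatorname{Re}h_l(x;\zeta_i),\ \operatorname{Im}h_l(x;\zeta_i)\big)_{l\le L,\ i\le J}. \tag{6}
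$$

**Theorem 4 (Fine-tuning all layers).** There is $C=C(k,L,\kappa)$ with the following property. Take any tunable network of total width $D$, and let $f=f_\Delta$ with $\|\Delta\|_h\le B$. For every $\epsilon\in(0,1)$, Algorithm 1 on (6), with suitable parameters, uses at most

$$\exp\big((B/\epsilon)^C\big)\cdot D\log(2D)$$

samples and achieves $\mathcal R(\hat f)\le\mathcal R(f_\Delta)+\epsilon$ with probability at least $0.9$. The number of arithmetic operations and network evaluations is a fixed polynomial in this bound and $d$.

**Dimension dependence.** Consider quadratic activations with all widths equal to $d$. Suppose first that the target is a degree-$q$ polynomial of a few linear functions of the frozen layer $l$.

- Polynomial regression on the input uses $d^{q2^l}$ samples, and regression on that layer uses $d^q$.
- The method of [1] applied to that layer would give $\widetilde O(d^{\lceil q/2\rceil})$, if its assumptions held there.
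- The method of [5] gives $\widetilde O(d^{2^l})$ for a single feature of a restricted form.

Theorem 3 gives $O(d\log d)$ for every fixed $l$ and $q$. Theorem 4 keeps this bound when the layers below also move.

**Overview of techniques.**

1. *Flat tensors act as directions.* Call a tensor $\theta$ flat if all its matricizations have small operator norm. The higher derivative $\langle\theta,\nabla^jF\rangle$ then behaves like a first derivative along a short random vector. If this derivative of $S$ is small, we can travel far along the vector without triggering the detector. So $f$ stays bounded on a long segment, and its derivative is small too.
2. *It suffices to test flat tensors.* We build subspaces of tensors in order of degree. At each degree, the largest component of $f$ that they miss must be flat, and the first step bounds it.
3. *Noisy copies dominate nearby networks.* The value of a polynomial at a bounded point is controlled by its complex Gaussian second moment, in any dimension. Applying this layer by layer shows that (6) dominates $f_\Delta$.

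## 5 Lower bounds

Two standard arguments put these bounds in context. The second is a dimension argument of the kind used in [18].

**Theorem 5.** Let the labels be noiseless.

1. Suppose $h$ has $D$ linearly independent polynomial coordinates. For every learner with $n\le D/2$ samples, some $f=w^\top h$ with $\|f\|=1$ gives risk at least $1/2$ with probability at least $1/4$.
2. Let $x\sim N(0,I_d)$, and let $\mathcal K$ be any kernel chosen without the labels. Suppose a learner outputs a polynomial of degree at most $s$ in $\mathcal K(x_1,\cdot),\dots,\mathcal K(x_n,\cdot)$. Its average risk over the multilinear monomials of degree $q$ is at least $1-\binom{n+s}{s}/\binom dq$.

*Proof.* (1) Whiten $h$ and draw $w$ uniformly from the unit sphere. Its component $w_\perp$ orthogonal to the sampled features has $|w_\perp|^2\ge1/2$ with probability at least $1/2$. Negating $w_\perp$ preserves the data and the law of $w$. Any predictor is at distance at least $|w_\perp|$ from one of these two targets.

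(2) Given the inputs, the output lies in a fixed space of dimension at most $\binom{n+s}s$. The $\binom dq$ targets are orthonormal, so Bessel's inequality gives the claim. ∎

These monomials have the form (2), with $h_0=x$, one product unit, $D=d+1$ and $\|\Delta\|_h^2=q+1$. The case $s=1$ shows that kernel methods need $\Omega(D^q)$ samples.

The case $s=2$ gives $\Omega(D^{q/2})$ for models $\sum_ra_r(w_r^\top\phi(x))^2$ trained to stationarity with weight decay on any frozen $\phi$, since each $w_r$ then lies in the span of the sampled features. This argument does not cover the gated model of [1].

## 6 Related work

**Learning low-rank polynomials.** Chen and Meka [3] learn nondegenerate polynomials of a few linear forms from $\widetilde O(d)$ noiseless Gaussian samples, with polylogarithmic dependence on accuracy. The idea of using examples with large labels comes from their filtered PCA. Their analysis relies on Gaussian covariates, which the hidden layers of a network do not provide.

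**Hierarchical targets and fine-tuning.** Three-layer networks learn functions of one quadratic feature [4] or several [6] from $\widetilde O(d^4)$ samples, and functions of one degree-$k$ feature from $\widetilde O(d^k)$ samples [5]. These results assume nearly Gaussian features and nondegenerate links. Tabanelli et al. [7] study growing numbers of random features, conditionally on a spectral conjecture. Allen-Zhu and Li [8] learn deep quadratic targets whose successive layers contribute rapidly decreasing amounts. Dayi and Chen [9] analyze rank-one fine-tuning of two-layer networks. Several of these works analyze gradient methods, which we do not. We know of no earlier published efficient algorithm with nearly linear sample complexity in the width for arbitrary deep polynomial representations, frozen or fine-tuned.

**Structure of polynomials.** Flatness is the eigenregularity of De and Servedio [10], which is related to the fourth moment theorem [11]. Decompositions of Gaussian polynomials into regular pieces appear in [10, 12, 13], and our construction by degree is inspired by them. Theorem 2 obtains the pieces of one polynomial from a different polynomial that only detects its tails. The remaining tools are classical: the factorization argument for quadratic networks [14], gradient outer products [15], iterated Poincaré inequalities [16], Appell polynomials (of which (5) is an empirical version), and Bargmann's reproducing inequality [17].

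## 7 Conclusion

For polynomial networks of any fixed depth, the number of neurons determines the sample exponent of efficient fine-tuning. A quadratic model is enough to find the relevant features, provided it is trained to detect large labels.

Three questions remain open. Can the dependence on accuracy be made polynomial for noiseless labels? Does the result extend to updates that move every neuron by a constant amount? Can gradient descent on the network itself attain the same bound?

## Appendix A. Polynomial inequalities

**Lemma 1.** There is $H=H(p,\kappa)\ge1$ such that the following hold with $\rho=1/(40H^4)$. Let $F$ be a polynomial of degree at most $p$ with values in any Euclidean space.

- (i) $\|\nabla F\|^2\le p\|F\|^2$.
- (ii) $\|F\|^2\le\sum_{j=0}^p\kappa^j|\mathbb E\nabla^jF|^2$.
- (iii) $\|F\|_4\le H\|F\|$ and $\|F\|\le H^2\,\mathbb E|F|$.
- (iv) If $\mathbb P(|F|>a)\le10\rho$, then $\|F\|\le2a$.

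*Proof.* For (i), condition on $x_0$ and expand in Hermite polynomials of $z$. For (ii), iterate the inequality $\|F\|^2\le|\mathbb EF|^2+\kappa\|\nabla F\|^2$.

For (iii), the Poincaré inequality for $|F|^2$ gives

$$\|F\|_4^4\le\|F\|^4+4\kappa\|F\|_4^2\|\nabla F\|_4^2.$$

Hence $\|F\|_4^2\le\|F\|^2+4\kappa\|\nabla F\|_4^2$. Induction on the degree and (i) give the first claim. The second follows from $\|F\|\le(\mathbb E|F|)^{1/3}\|F\|_4^{2/3}$.

For (iv), Cauchy–Schwarz gives $\|F\|^2\le a^2+\sqrt{10\rho}\,\|F\|_4^2\le a^2+\frac12\|F\|^2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Optimization in Theorem 1

Write $\widehat{\mathcal L}(W)=\Phi(M)$, where $M=W^\top W$ and $\Phi$ is convex and twice differentiable. Let $G=\nabla\Phi(M)$. Stationarity gives $WG=0$, so $\langle G,M\rangle=0$.

Since $m>D$, there is a unit vector $e$ with $W^\top e=0$. Replacing $W$ by $W+tev^\top$ replaces $M$ by $M+t^2vv^\top$. The second-order condition therefore gives $G\succeq0$. For every $M'\succeq0$,

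$$\Phi(M')\ge\Phi(M)+\langle G,M'-M\rangle\ge\Phi(M).\qquad∎$$

### B.2 Generalization in Theorem 1

**Uniform convergence.** The model depends only on the span of the coordinates of $h$. After discarding dependent coordinates, we may assume $\mathbb Ehh^\top=I$. Then $\mathbb ES_W=\operatorname{tr}W^\top W$.

The event $E=\{|h|^2\le D/\gamma\}$ has probability at least $1-\gamma$. With independent random signs $\varepsilon_i$, the matrices $X_i=\varepsilon_i\mathbf 1_E(x_i)h(x_i)h(x_i)^\top$ satisfy

$$\|X_i\|_{\rm op}\le D/\gamma,\qquad \mathbb EX_i^2\preceq(D/\gamma)I.$$

The matrix Bernstein inequality [19, Theorem 6.1.1] gives

$$
\frac1n\,\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le\sqrt{\frac{2D\log(2D)}{\gamma n}}+\frac{D\log(2D)}{3\gamma n}\le2\gamma .
$$

Let $\psi(s,y)$ be either $\ell(s,y)$ or $\min(s,H^4)$. Both are bounded and Lipschitz for $s\ge0$. Apply symmetrization and contraction on $E$, and boundedness off $E$. By Markov's inequality, with probability at least $0.99$, both choices satisfy

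$$
\sup_{\mathbb ES_W\le1}\big|(\widehat{\mathbb E}-\mathbb E)\,\psi(S_W,y)\big|\le C\gamma , \tag{7}
$$

where $\widehat{\mathbb E}$ is the sample average.

If $\mathbb ES_W=1$, Lemma 1(iii) gives

$$\mathbb E\min(S_W,H^4)\ge1-\frac{\mathbb ES_W^2}{4H^4}\ge\frac34.$$

By (7) and homogeneity, $\widehat{\mathbb E}S_W\ge\frac12\mathbb ES_W$ for every $W$. Also, $S_\star=|W_\star h|^2$ satisfies $\widehat{\mathbb E}S_\star\le\rho/10$ with probability at least $0.99$.

**Choice of threshold.** Let $\nu\ge0$ be the least integer with $\mathbb P(|\xi|\ge(\nu+1)B)\le\delta^{3\nu+3}$. The sub-Gaussian bound gives $\nu+1\le4\log(1/\delta)$, so $\gamma\le\delta\lambda$. Minimality gives $\mathbb P(|\xi|\ge\nu B)\ge\delta^{3\nu}$.

**Comparison with $S_\star$.** If $|f|\le B$ and $|y|\ge\tau$, then $|\xi|\ge(\nu+1)B$. Hence $\mathbb E\ell(S_\star,y)\le\gamma+\delta\lambda$. The function $S_\star$ can be written with $m$ neurons, so a $\gamma$-approximate minimizer has

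$$\widehat{\mathcal L}(W)\le C\delta\lambda+\lambda\rho/10\le\lambda\rho/5 .$$

It follows that $\mathbb ES_W\le2\widehat{\mathbb E}S_W\le\rho$. By (7), we then have $\mathbb E\ell(S_W,y)\le\lambda$.

Finally, $|f|\ge4B$ and $\xi\operatorname{sign}f\ge\nu B$ together imply $|y|\ge\tau$. The noise $\xi$ is symmetric and independent of $x$, so

$$\tfrac18\cdot\tfrac12\delta^{3\nu}\cdot\mathbb P\big(|f|\ge4B,\ S_W\le\tfrac12\big)\le\lambda .$$

This probability is therefore at most $16\delta^2\le\delta$. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal M=\{|f|\ge1,\ S\le\frac12\}$ be the set of missed inputs. Since $\mathbb P(|f|\ge1)\le2\rho+\mathbb P(\mathcal M)$, Lemma 1(iv) gives $\|f\|\le2$. Lemma 1(iii) gives $\|S\|\le1$.

### C.1 Flat tensors act as directions

For a tensor $\theta$ of order $1\le j\le p$, write $\partial_\theta F=\langle\theta,\nabla^jF\rangle$. For a nonempty proper subset $I\subset[j]$, let $a\otimes_Ib$ place $a$ in the slots $I$ and $b$ in the other slots. Define

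$$\operatorname{fl}(\theta)=\max_I\ \sup_{|a|,|b|\le1}\langle\theta,a\otimes_Ib\rangle ,$$

with $\operatorname{fl}(\theta)=0$ when $j=1$. This is a seminorm bounded by $|\theta|$.

Write $z=(z_1+\dots+z_j)/\sqrt j$ with independent standard Gaussian vectors $z_s$. For a unit tensor $\theta$, set

$$v=\theta[z_1,\dots,z_{j-1},\cdot]\in\mathbb R^d .$$

Then $\mathbb E|v|^2=1$, and $v$ does not depend on $z_j$. Norms in this subsection include the expectation over all $z_s$.

**Lemma 2.** For every polynomial $F$ of degree at most $p$, possibly vector valued,

$$\big\|\nabla F(x)[v]-j^{-(j-1)/2}\partial_\theta F(x)\big\|\le C\operatorname{fl}(\theta)\|F\| .$$

*Proof.* It suffices to treat scalar $F$. Condition on $x_0$. Let $\partial_{s,i}=\partial/\partial z_{s,i}$, and let $\partial^*_{s,i}=z_{s,i}-\partial_{s,i}$ be its Gaussian adjoint. Operators with different $s$ commute. On functions of $x$, we have $\partial_{s,i}=j^{-1/2}\partial_i$. Expand

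$$\nabla F[v]=\sum_{i_1,\dots,i_j}\theta_{i_1\dots i_j}\prod_{s<j}\big(\partial^*_{s,i_s}+\partial_{s,i_s}\big)\,\partial_{i_j}F .$$

The term without adjoints is $j^{-(j-1)/2}\partial_\theta F$.

Every other term has adjoints in a nonempty set $I\subseteq[j-1]$. Up to a factor at most one, it equals

$$\sum_{i_I}\prod_{s\in I}\partial^*_{s,i_s}\,Y_{i_I},$$

where $Y$ is the contraction of $\theta$ with $\nabla^{j-|I|}F$ over the slots outside $I$. Pointwise, $|Y|\le\operatorname{fl}(\theta)|\nabla^{j-|I|}F|$.

Let $P=(P_i)$ have degree at most $p$ in $z_s$, and put $R=\sum_i\partial^*_{s,i}P_i$. Then

$$\|R\|^2=\mathbb E\langle P,\nabla_{z_s}R\rangle\le\sqrt{p+1}\,\|P\|\|R\|.$$

Applying this once for each $s\in I$ bounds the term by $C\|Y\|$. Lemma 1(i) finishes the proof. ∎

**Lemma 3.** Let $T\ge C$ and suppose $\mathbb P(\mathcal M)\le e^{-T^3}$. Put $\eta=2T^{-p-1}$. If a unit tensor $\theta$ has $\operatorname{fl}(\theta)\le\eta$ and $\|\partial_\theta S\|\le\eta$, then $\|\partial_\theta f\|\le C/T$.

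*Proof.* Lemma 1(i) gives $\|\partial_\theta\nabla^{i-1}S\|\le C\eta$ for $1\le i\le p$. By Lemma 2, $\|\nabla^iS[v]\|\le C\eta$, where $v$ fills one slot. By Markov's inequality, the following hold together with probability at least $1-7\rho$:

$$
S(x)\le\tfrac14,\qquad |v|^2\le\tfrac1\rho,\qquad \max_i|\nabla^iS[v]|\le C\eta,\qquad \big|\nabla f[v]-j^{-(j-1)/2}\partial_\theta f\big|\le C\eta .
$$

On this event, Taylor's formula gives $S(x+tv)\le\frac14+C\eta T^p\le\frac12$ for $0\le t\le T$.

Given $x_0,z_1,\dots,z_{j-1}$, replacing $x$ by $x+tv$ shifts $z_j$ by the fixed vector $\sqrt j\,tv$. The likelihood ratio of this shift has second moment $e^{jt^2|v|^2}$. By Cauchy–Schwarz,

$$\mathbb P\big(x+tv\in\mathcal M,\ |v|^2\le1/\rho\big)\le e^{pT^2/(2\rho)}\,\mathbb P(\mathcal M)^{1/2}\le\frac\rho{p+1}.$$

Apply this at $t=0,T/p,\dots,T$. With probability at least $1-8\rho$, the four bounds above hold and the polynomial $t\mapsto f(x+tv)$ is bounded by one at these $p+1$ points.

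Interpolation then gives $|\nabla f[v]|\le C/T$, and hence $|\partial_\theta f|\le C/T$. Apply Lemma 1(iv) to $\partial_\theta f$. ∎

### C.2 Subspaces built by degree

Take $\epsilon_p=\epsilon^{C_1}$ with $C_1$ large, and define downward

$$\eta_j=\epsilon_j^{2p+2},\qquad \epsilon_{j-1}=\eta_j^6 .$$

Both sequences increase with $j$. Choose $C_0$ so that $\mathbb P(\mathcal M)\le\exp(-\epsilon_1^{-6})$ and $N\ge\eta_1^{-5}$.

Let $\Gamma_j=\mathbb E[\nabla^jS\otimes\nabla^jS]$, viewed as an operator on tensors of order $j$. Let $\widehat\Gamma_j$ be its average over the first batch. Lemma 1 gives $\mathbb E|\widehat\Gamma_j-\Gamma_j|^2\le C/N$. So, with probability at least $0.99$,

$$\|\widehat\Gamma_j-\Gamma_j\|_{\rm op}\le\eta_1^2,\qquad \operatorname{tr}\widehat\Gamma_j\le C\qquad(1\le j\le p).$$

Fix such a batch.

We define spaces $\mathcal U_j$ of symmetric tensors of order $j$ recursively. For a partition $\pi$ of $[j]$, put $\mathcal U_\pi=\bigotimes_{A\in\pi}\mathcal U_{|A|}$, with each factor in the slots of its block.

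- Let $\mathcal B_j$ be the sum of the $\mathcal U_\pi$ over partitions with at least two blocks. In particular, $\mathcal B_1=\{0\}$.
- Let $Q_j$ be the orthogonal projection onto $\mathcal B_j^\perp$.
- Let $\mathcal U_j$ be the span of the eigenvectors of $Q_j\widehat\Gamma_jQ_j$ with eigenvalue above $\eta_j^2$.
- Let $\mathcal A_j=\mathcal B_j\oplus\mathcal U_j$.

The projection $Q_j$ commutes with permutations of the slots, so the tensors in $\mathcal U_j$ are indeed symmetric.

**Lemma 4.** For $1\le j\le p$:

- (a) $\dim\mathcal U_j\le C\eta_j^{-2}$, and $\|\partial_\theta S\|\le2\eta_j|\theta|$ for all $\theta\perp\mathcal A_j$.
- (b) $\operatorname{fl}(w)\le\eta_j^3|w|$ for all $w\in\mathcal U_j$.
- (c) $\|\partial_\theta f\|\le\epsilon_j|\theta|$ for all $\theta\perp\mathcal A_j$.

*Proof.* Part (a) follows from the trace bound and the identity $\|\partial_\theta S\|^2=\langle\theta,\Gamma_j\theta\rangle$. We prove (b) and (c) by induction on $j$. For $j=1$ all flatness bounds are trivial, and only Step 5 is needed. In Steps 1–3, all partitions have at least two blocks.

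*Step 1: cutting a block.* Let $\alpha\in\mathcal U_\pi$. Suppose $I$ *cuts* a block $A\in\pi$, meaning that $A\cap I$ and $A\setminus I$ are both nonempty. Expand $\alpha=\sum_rw_r\otimes_A\alpha_r$ in an orthonormal basis $(w_r)$ of $\mathcal U_{|A|}$. By (a), $\sum_r|\alpha_r|\le C|\alpha|/\eta_{|A|}$.

The matricization of $w_r\otimes_A\alpha_r$ along $I$ is a Kronecker product of matricizations. By (b), its operator norm is at most $\eta_{|A|}^3|\alpha_r|$. Therefore

$$
|\langle\alpha,a\otimes_Ib\rangle|\le C\eta_{|A|}^2\,|\alpha||a||b| . \tag{8}
$$

*Step 2: distinct partitions are nearly orthogonal.* Let $\alpha\in\mathcal U_\pi$ and $\alpha'\in\mathcal U_{\pi'}$, with $\pi\ne\pi'$.

Suppose some $A\in\pi$ and $A'\in\pi'$ intersect and neither contains the other. By symmetry, assume $|A|\le|A'|$. Expand $\alpha'$ in a basis of $\mathcal U_{|A'|}$ and use (8) with $I=A'$. This gives

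$$|\langle\alpha,\alpha'\rangle|\le C\eta_{|A|}^2\eta_{|A'|}^{-1}|\alpha||\alpha'|\le C\epsilon_{j-1}|\alpha||\alpha'| .$$

Otherwise, some block $A$ of one partition is a union of at least two blocks of the other. Then $\langle\alpha,\alpha'\rangle=0$, because $\mathcal U_{|A|}\perp\mathcal B_{|A|}$.

Hence every $\alpha\in\mathcal B_j$ can be written as $\sum_\pi\alpha_\pi$, with $\alpha_\pi\in\mathcal U_\pi$ and $\sum_\pi|\alpha_\pi|^2\le2|\alpha|^2$.

*Step 3: what remains is flat.* Let $F\in\{S,f\}$, let $\beta\in L_2$, and put $\varphi=\mathbb E[\beta\,\nabla^jF]$. We claim that

$$
\operatorname{fl}(Q_j\varphi)\le C\epsilon_{j-1}\|\beta\| . \tag{9}
$$

Normalize $\|\beta\|=1$, so that $|\varphi|\le C$. Fix $I$ and tensors $a,b$ of norm at most one.

First suppose $a\perp\mathcal A_{|I|}$. By (a), (c) and Lemma 1(i),

$$|\langle\varphi,a\otimes_Ib\rangle|\le\|\partial_b\partial_aF\|\le C\epsilon_{j-1}.$$

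Write $\varphi-Q_j\varphi=\sum_\pi\alpha_\pi$ as in Step 2. If $I$ is a union of blocks of $\pi$, then $\langle\alpha_\pi,a\otimes_Ib\rangle=0$. Otherwise (8) applies. Thus $|\langle Q_j\varphi,a\otimes_Ib\rangle|\le C\epsilon_{j-1}$. The same holds when $b\perp\mathcal A_{j-|I|}$.

In general, let $a'$ and $b'$ be the projections of $a$ and $b$ onto $\mathcal A_{|I|}$ and $\mathcal A_{j-|I|}$. Then

$$a\otimes_Ib=a'\otimes_Ib'+(a-a')\otimes_Ib+a'\otimes_I(b-b').$$

The first term lies in $\mathcal B_j$, so it is orthogonal to $Q_j\varphi$. The other two terms were just bounded. This proves (9).

*Step 4: proof of (b).* A unit tensor $w\in\mathcal U_j$ equals $Q_j\widehat\Gamma_ju$ for some $u\in\mathcal U_j$ with $|u|\le\eta_j^{-2}$. Since $\Gamma_ju=\mathbb E[\partial_uS\,\nabla^jS]$, inequality (9) gives

$$\operatorname{fl}(w)\le\eta_j^{-2}\big(C\epsilon_{j-1}+\eta_1^2\big)\le C\eta_j^4\le\eta_j^3 .$$

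*Step 5: proof of (c).* Let $\theta$ maximize $s=\|\partial_\theta f\|$ among unit tensors orthogonal to $\mathcal A_j$, and suppose $s>\epsilon_j$. Put $\varphi=\mathbb E[\partial_\theta f\,\nabla^jf]$. The eigenvector equation for $\theta$ reads

$$s^2\theta=Q_j\varphi-P_{\mathcal U_j}\varphi ,$$

where $P_{\mathcal U_j}$ is the orthogonal projection. By (9) and (b),

$$\operatorname{fl}(\theta)\le C\epsilon_j^{-2}(\epsilon_{j-1}+\eta_j^3)\le\eta_j.$$

By (a), $\|\partial_\theta S\|\le2\eta_j$. Lemma 3 with $T=\epsilon_j^{-2}$ now gives $s\le C\epsilon_j^2<\epsilon_j$, a contradiction. ∎

### C.3 From tensors to functions

Let $\alpha_j$ be the projection of $\mathbb E\nabla^jf$ onto $\mathcal A_j$. It is symmetric, and $|\alpha_j|\le C$. Since $\langle\theta,\mathbb E\nabla^jf\rangle=\mathbb E\partial_\theta f$, Lemma 4(c) gives

$$|\alpha_j-\mathbb E\nabla^jf|\le\epsilon_j.$$

We have $\mathcal U_j\subseteq\operatorname{range}\widehat\Gamma_j+\mathcal B_j$. By induction, $\langle\alpha_j,x^{\otimes j}\rangle$ is a linear combination of products of Taylor forms. Therefore

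$$F=\mathbb Ef+\sum_{j=1}^pP_j\in\mathcal F(S),\qquad P_j=\mathcal C\big(\langle\alpha_j,x^{\otimes j}\rangle/j!\big).$$

Here $\nabla^jP_j=\alpha_j$. For $i<j$, the recursion (5) gives

$$\nabla^iP_j=\nabla^iG_{i+1}-\widehat{\mathbb E}_i\nabla^iG_{i+1},$$

and $G_{i+1}$ is independent of batch $i$.

Let $v_i$ be the total variance of $\nabla^iG_{i+1}(x)$. By the Poincaré inequality, $v_i\le\kappa\|\nabla^{i+1}P_j\|^2$. Averaged over batch $i$, the quantity $|\mathbb E_x\nabla^iP_j|^2$ has mean $v_i/N$, and $\|\nabla^iP_j\|^2$ has mean at most $2v_i$. By downward induction on $i$, the mean of $|\mathbb E_x\nabla^iP_j|^2$ over all centering batches is at most $C/N$.

By Lemma 1(ii), the mean of $\|F-f\|^2$ is at most $C(\epsilon_p^2+1/N)$. Markov's inequality gives $\|F-f\|\le\epsilon$ with probability at least $0.99$ over the centering batches. This proves Theorem 2. ∎

## Appendix D. Proofs of the learning guarantees

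### D.1 Proof of Theorem 3

Set $\epsilon'=c\epsilon/B^2$, $\delta=\exp(-\epsilon'^{-C_0})$ and $N=\lceil\epsilon'^{-C_0}\rceil$. Take $\gamma$ from Theorem 1 and $n=\lceil\gamma^{-3}D\log(2D)\rceil$. If the constant in $K$ is large enough, then $1/K\le\gamma$ and the total sample size is at most $KD\log(2D)$.

Apply Theorem 1, and then apply Theorem 2 to $f/(4B)$. With probability at least $0.96$, the space $\mathcal F$ contains a function within $4B\epsilon'$ of $f$. Since $\mathcal R(f)\le CB^2$, the risk minimizer $F^\circ\in\mathcal F$ has $\mathcal R(F^\circ)\le\mathcal R(f)+\epsilon/2$.

**Regression.** Let $\psi=(\psi_1,\dots,\psi_M)$ be an orthonormal basis of $\mathcal F$, where $M\le(B/\epsilon)^C$. Let $e=y-F^\circ$. Domination and Lemma 1 give $\|f\|\le2B$, $\|e\|_4\le CB$ and $\|\psi_i\|_4\le H$.

On the fresh sample, put $\widehat G=\widehat{\mathbb E}\psi\psi^\top$. Since $\mathbb Ee\psi=0$,

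$$\mathbb E|\widehat G-I|^2\le CM^2/n,\qquad \mathbb E|\widehat{\mathbb E}e\psi|^2\le CMB^2/n .$$

So, with probability at least $0.99$,

$$\mathcal R(\hat f)-\mathcal R(F^\circ)=|\widehat G^{-1}\widehat{\mathbb E}e\psi|^2\le CMB^2/n\le\epsilon/2 .$$

**Running time.** After empirical whitening, $|h(x_i)|^2\le n$. The objective (4) is then a convex function of $W^\top W$ with Lipschitz constant $n^{O(1)}$, and its minimizers have trace at most $1/\lambda\le n$. Projected gradient descent reaches accuracy $\gamma\ge1/n$ in $n^{O(1)}$ operations.

No high-order tensor is stored. For a polynomial $G$ of degree at most $p$, the number $\langle\nabla^iG(\tilde x),x^{\otimes i}\rangle$ is a derivative of $t\mapsto G(\tilde x+tx)$. It is obtained from $p+1$ values by interpolation. Each feature in (5) therefore costs at most $(CN)^{p+1}$ evaluations of the detector. ∎

### D.2 Proof of Theorem 4

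By (2), $f_\Delta$ has degree at most $k^{L+1}$. Take $p=2k^{L+1}$. Define

$$\Psi(x;u)=\big(\Delta_lh_l(x;u)\big)_{l\le L},\qquad s(x)=\mathbb E_\zeta|\Psi(x;\zeta)|^2 .$$

Then $\mathbb Es(x)=\|\Delta\|_h^2\le B^2$.

**A pointwise bound.** The monomials $\zeta^\alpha$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=\alpha!$. Expanding $\Psi$ in $u$ and using Cauchy–Schwarz gives

$$|\Psi(x;u)|^2\le s(x)\sum_{j\le k}\frac{|u|^{2j}}{j!}\le s(x)(1+|u|^2)^k .$$

Let $u_1,u_2,\dots$ be given by (2), and put $a_l=1+|u_1|^2+\dots+|u_l|^2$. Evaluating the inequality at $(u_1,\dots,u_l,0,\dots,0)$ gives $|u_{l+1}|^2\le s(x)a_l^k$. Thus $a_{l+1}\le(1+s(x))a_l^k$ with $a_0=1$, and

$$
f_\Delta(x)^2\le(1+s(x))^{1+k+\dots+k^L}. \tag{10}
$$

**Finitely many copies.** Let $\hat s(x)=\frac1J\sum_{i\le J}|\Psi(x;\zeta_i)|^2$. This is a sum of squares of real linear functions of $\tilde h(x)$.

Fix $x$. Apply Lemma 1(iii) to the Gaussian vector $\sqrt2(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, and then use Chebyshev's inequality. This gives $\mathbb P_\zeta(\hat s(x)<s(x)/2)\le C/J$. By Markov's inequality, with probability at least $0.98$ over the injections,

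$$\mathbb E_x\hat s\le100B^2,\qquad \mathbb P_x(\hat s<s/2)\le C/J .$$

Choose $W_\star$ so that $|W_\star\tilde h|^2=\rho\hat s/(10^5B^2)$. Its mean is at most $\rho/1000$. If $|W_\star\tilde h|<1$ and $\hat s\ge s/2$, then $s\le CB^2$. In that case (10) gives $|f_\Delta|\le B'$, where $B'=B^{C}\ge B$. Hence $\tilde h$ $(B',C/J)$-dominates $f_\Delta$.

Let $K$ be the constant of Theorem 3 for $(B',\epsilon)$, and take $J=\lceil CK\rceil$. The representation $\tilde h$ has width $2JD$ and degree at most $k$. Theorem 3 gives the result. ∎

### D.3 Proof of Proposition 1

In this proof, constants may also depend on $A,k,L$. Call a polynomial matrix $M(x)$ of bounded degree *tame* if, for every $q$ and every polynomial matrix $Y(x)$ of degree at most $q$,

$$\|YM\|\le C_q\|Y\|,$$

with $C_q$ independent of all dimensions. It suffices to check this for row vectors $Y$. We use three facts.

- Constant matrices of bounded operator norm are tame.
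- Diagonal matrices whose entries have bounded degree and bounded $L_2$ norm are tame. This follows from Hölder's inequality and Lemma 1(iii), applied to each entry.
- Sums, products and Kronecker products of two tame matrices are tame. For the last, write $M\otimes M'=(M\otimes I)(I\otimes M')$ and reshape $Y$.

Let $M_{l,j}(x)$ be the $j$-th derivative of $h_l$ in $(x,u)$ at $u=0$, written with one row per neuron. We show by induction on $l$ that it is tame for every $j\ge1$. This is clear for $h_0=x$.

Let $g=V_lh_l+b_l+u_{l+1}$. Its $j$-th derivative $Z_j$ equals $V_lM_{l,j}$, plus a coordinate projection when $j=1$. So $Z_j$ is tame. The chain rule gives

$$M_{l+1,j}=\sum_\pi\operatorname{diag}\big(\sigma^{(|\pi|)}(g)\big)\,E_{|\pi|}\Big(\bigotimes_{I\in\pi}Z_{|I|}\Big)\Pi_\pi .$$

Here $\pi$ ranges over partitions of $[j]$, the matrix $E_r$ has the orthonormal rows $e_i^{\otimes r}$, and $\Pi_\pi$ permutes tensor slots. The diagonal entries have bounded $L_2$ norm, by repeated use of Lemma 1(iii). Every factor is tame, which completes the induction.

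By orthogonality of complex monomials,

$$\mathbb E_{x,\zeta}|\Delta_lh_l(x;\zeta)|^2\le\|\Delta_lh_l(\cdot\,;0)\|^2+\sum_{j\ge1}\frac{\|\Delta_lM_{l,j}\|^2}{j!}.$$

By the Poincaré inequality, the first term is at most $|\Delta_l\mathbb Eh_l(x;0)|^2+\kappa\|\Delta_lM_{l,1}\|^2$. Tameness gives $\|\Delta_lM_{l,j}\|\le C|\Delta_l|$. Summing over $l$ proves the proposition. ∎
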